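# The Lifetime of Real-Time Selection Under Distribution-Free Interactive Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Huo, Lu, Ren and Zou (NeurIPS 2024) select individuals from a stream while bounding the expected similarity among the correctly selected ones, defined as a ratio of two expectations. With $n$ calibration labels, their bound holds up to an error term. We ask whether this term can be removed for every distribution and at every deterministic time. For a continuous similarity whose diagonal exceeds the target level, every rule that does so has limiting selection rate zero. If the covariates are also bounded, it makes at most $\exp(O(n^2))$ selections in expectation. The exponent $n^2$ is optimal: for any bounded similarity, a leave-two-out wrapper controls the constraint exactly and, with probability arbitrarily close to one, runs a given strictly feasible memoryless rule for $\exp(\Omega(n^2))$ steps. When similarity depends only on membership in one of two groups, we find the sharp constant in the exponent. In that case the obstruction persists for smooth distributions and approximate control.

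## 1 Introduction

A screening system should admit qualified individuals who are not all alike. Huo et al. [9] formalized the second requirement as an *interactive constraint*: the expected total similarity over pairs of correct selections, divided by the expected number of such pairs, must be at most $K$. Responses in the stream are never observed, so all label information comes from a historical sample. Their procedure, II-COS, meets the constraint exactly when the local false discovery rates are known. When these are estimated from $n$ calibration labels under $\beta$-Hölder smoothness, the stated bound exceeds $K$ by a term of order $n^{-\beta/(2\beta+1)}\sqrt{\log n}$ that does not depend on time [9, Theorem 3.4].

**Our Goal and Motivation.** Predictive inference usually aims for exact, distribution-free guarantees. An online rule should also avoid *alpha-death*, the permanent end of selection. We determine how far these aims are compatible under the interactive constraint. The difficulty is that a misleading calibration sample is weighted by the number of pairs it produces, which can be of order $T^2$ by time $T$. Since such a sample has probability $e^{-\Theta(n)}$, one might expect control to end at $T=e^{\Theta(n)}$. The true limit is much later.

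**A motivating example: two applicant groups.** Let similarity be the indicator of belonging to the same group, and let $1/2<K<1$. Let $q>0$ be the smaller of the two probabilities of being a qualified member of a given group. As $n\to\infty$, distribution-free control is compatible with a constant rate of correct selections up to

$$\log T=(1+o(1))\,\frac{q^2n^2}{2}\,\log\frac{K}{1-K},$$

and no further.

### 1.1 Our Contributions

- For continuous similarities with diagonal above $K$, distribution-free control forces the selection rate to zero. With bounded covariates it allows only $\exp(O(n^2))$ expected selections (Theorem 3.3 and Corollary 3.5).
- For any bounded similarity, we wrap a memoryless rule so that the constraint holds exactly at all deterministic times. Up to a horizon $T$, an empirical margin of order $\sqrt{\log(nT)}/n$ leaves the rule unchanged with any prescribed probability below one (Theorem 3.4).
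- For two groups we find the sharp threshold (Theorem 3.6). The lower bound uses a one-parameter family, which can satisfy the smoothness conditions of [9] with common constants.

### 1.2 Related Works

**Constrained Selection.** The closest work is [9], which builds on the sequential rule of Gang et al. [7] and the offline method of Wu et al. [12]. Jin and Candès [10] and Nair et al. [11] control the false selection rate (FSR) offline in finite samples, the latter with diversity as an objective. Ao et al. [3] prove regret lower bounds for a linear constraint with known local false discovery rates. We know of no earlier bound on how long the interactive constraint can be controlled.

**Distribution-Free Inference.** Our lower bounds follow the tradition of Bahadur and Savage [4] and Barber [5]. Benjamini and Hochberg [6] already noted that a ratio of expectations can be impossible to control. Our construction extends the leave-one-out symmetrization of conformal risk control [2] to pairs. Testing a fixed rule before running it is the idea of [1]. The ingredients specific to our problem are a log-normal prior in the lower bound and a matching Gaussian-shaped slowdown in the construction.

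## 2 Leave-Two-Out Online Selection Procedure

### 2.1 Problem Formulation

Let $Z=(X,\theta)\sim P$ on $\mathbb R^d\times\{0,1\}$, where $\theta$ indicates that the response lies in the target region. Write $P_X$ for the covariate law and $\eta(x)=P(\theta=1\mid X=x)$. The calibration set $D$ consists of $n\ge2$ independent copies of $Z$. As in [9, Section 3], any previously trained predictor is treated as fixed.

Further independent copies $(X_t,\theta_t)$ arrive with their labels hidden. A rule chooses $\delta_t\in\{0,1\}$ using $D$, $X_1,\dots,X_t$ and independent randomness. Our lower bounds also allow it to know $P_X$ and all future covariates.

Fix a symmetric measurable similarity $g$ with values in $[0,1]$ and a level $K\in(0,1)$. Put

$$R_t=\sum_{i\le t}\delta_i,\qquad M_t=\sum_{i\le t}\delta_i\theta_i,$$

$$\mathrm{PC}_t=\sum_{i<j\le t}g(X_i,X_j)\theta_i\theta_j\delta_i\delta_j,\qquad \mathrm{PS}_t=\sum_{i<j\le t}\theta_i\theta_j\delta_i\delta_j .$$

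A rule is **valid at $t$ under $P$** if $\mathbb E\,\mathrm{PC}_t\le K\,\mathbb E\,\mathrm{PS}_t$. This is the constraint $C_2(\boldsymbol\delta^t)\le K$ of [9]. It is **distribution-free valid** if this holds for every $P$ and every deterministic $t$.

A *base rule* is a memoryless rule that selects each arrival $x$ independently with a fixed probability $a(x)$. Define

$$h(z,z')=\theta\theta'a(x)a(x')\{K-g(x,x')\},\qquad \gamma=\mathbb E\,h(Z,Z'),$$

where $Z'$ is an independent copy of $Z$. The base rule satisfies $\mathbb E[K\,\mathrm{PS}_t-\mathrm{PC}_t]=\binom t2\gamma$. We call it *strictly feasible* if $\gamma>0$. Let $\widehat\gamma$ be the average of $h$ over pairs in $D$.

### 2.2 A Leave-Two-Out Criterion

The wrapper uses a *gate* $\chi(D)\in[0,1]$ and a *ladder* $\ell_D(x)\in[0,1]$, both symmetric in the points of $D$.

**Algorithm 1** (input: $a$, $D$, a horizon $T\ge2$ and $\lambda\in(0,1/2)$). Draw one mode before the stream starts.

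1. With probability $(1-2\lambda)\chi(D)$, run the base rule until $T$.
2. With probability $\lambda$, select each $X_t$, $t\le T$, independently with probability $\ell_D(X_t)$.
3. With probability $\lambda$, select $X_1$, select $X_2$ if $g(X_1,X_2)<K$, and stop.
4. Otherwise select nothing.

For a list $E=(z_1,\dots,z_{n+2})$, let $D_{ij}$ be $E$ without $z_i$ and $z_j$. Write $h_{ij}=h(z_i,z_j)$ and $g_{ij}=g(x_i,x_j)$. The first three modes correspond to the sums

$$\Gamma=\sum_{i<j}h_{ij}\chi(D_{ij}),\qquad \Lambda=\sum_{i<j}\theta_i\theta_j(K-g_{ij})\ell_{D_{ij}}(x_i)\ell_{D_{ij}}(x_j),\qquad \Pi=\sum_{i<j}\theta_i\theta_j(K-g_{ij})_+ .$$

**Proposition 2.1.** *Algorithm 1 is distribution-free valid if every list $E$ satisfies*

$$\binom T2\{(1-2\lambda)\Gamma+\lambda\Lambda\}+\lambda\Pi\ge0. \tag{1}$$

### 2.3 Data-driven Gate and Ladder

For any list of labeled points, let $S$ be $1/n$ times the sum of $h$ over its pairs. Thus $S(D)=(n-1)\widehat\gamma/2$. Adding a positive point at $x$ changes $S(D)$ by

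$$d_D(x)=\frac1n\sum_{z\in D}h((x,1),z)\in[-1,1].$$

Let $b\le1/4$ be a sufficiently small absolute constant, and set

$$\tau=\frac8b\sqrt{\log(nT)},\qquad \psi(s)=\frac{b^2}2(\tau-s)_+^2 .$$

Let $\omega(u)$ equal $0$ for $u\le0$, $3u^2-2u^3$ on $[0,1]$, and $1$ for $u\ge1$. With $s=S(D)$, take

$$\begin{aligned}\chi(D)&=\omega\big(\lambda b^2(s-\tau-3)\big),\\ \ell_D(x)&=a(x)\,\mathbb I\{s\ge1\}\exp\Big\{\tfrac12\psi(s)-\psi(s+d_D(x))+b\,d_D(x)-1\Big\}.\end{aligned}\tag{2}$$

Since $u^2/2-(u-1)_+^2\le1$ for $u\ge0$, the exponent is at most $b^2/2+b-1<0$. Hence $\ell_D\le1$.

The ladder leans toward arrivals that improve diversity, and this pays for the gate's errors. As the evidence weakens, the ladder slows down until its own errors can be paid for by one dissimilar pair. A constant curvature of $\psi$ is affordable, so this takes only $O(\sqrt{\log(nT)})$ units of evidence.

## 3 Statistical Performance Limits and Guarantees

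We use the following two conditions separately.

**Assumption 3.1** (Continuous similarity). The function $g$ is continuous and $g(x,x)>K$ for all $x$.

**Assumption 3.2** (Two groups). The covariate space is partitioned into $U_1,U_2$. We have $g=K+A_k$ on $U_k\times U_k$ and $g=K-B$ across groups, where $A_1,A_2>0$ and $B>\sqrt{A_1A_2}$.

The RBF kernel satisfies Assumption 3.1. Without the last inequality in Assumption 3.2, no base rule is strictly feasible.

**Theorem 3.3** (Bound on the number of selections). *Let $U_1,\dots,U_m$ be disjoint measurable sets with $g\ge K+A$ on each $U_k\times U_k$, where $0<A\le1$. Let $p$ be the $P_X$-probability of the complement of their union. Suppose a rule is valid at $t$ under every distribution with covariate law $P_X$. Then, under each such distribution,*

$$\mathbb E R_t\le(32m/A)^{(n+2)^2}+(n+1)pt .$$

**Theorem 3.4** (Exact control). *Algorithm 1 with (2) is distribution-free valid. There is an absolute constant $C$ such that $\chi(D)=1$ whenever*

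$$\widehat\gamma\ge C\,\frac{\sqrt{\log(nT)}+1/\lambda}{n}. \tag{3}$$

*If $\gamma$ is at least twice the right side of (3), the base rule is run until $T$ with probability at least $1-2\lambda-\exp(-\lfloor n/2\rfloor\gamma^2/8)$.*

**Corollary 3.5.** *Suppose Assumption 3.1 holds.*

*(a) For fixed $n$, every distribution-free valid rule has $\mathbb ER_t/t\to0$ under every $P$.*

*(b) Fix $P$ with bounded covariates and a strictly feasible base rule. As $n\to\infty$, the supremum of $\mathbb E_PR_\infty$ over distribution-free valid rules is $\exp(\Theta(n^2))$, with constants depending on $P,g,K$.*

For two groups the constant can be identified. Let $q_k=P(X\in U_k,\theta=1)$, and label the groups so that $q:=q_2\le q_1$. For $0<r\le1$, obtain $P_r$ from $P$ by multiplying $\eta$ by $r$ on $U_2$. Put

$$\kappa=\frac14\log\frac{B^2}{A_1A_2}.$$

**Theorem 3.6** (Sharp threshold). *Suppose Assumption 3.2 holds and $q>0$. Fix $\varepsilon\in(0,1)$.*

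*(a) If a rule is valid at $t$ under all $P_r$, then $\mathbb E_PM_t\le e^{Cn^2}$, where $C$ depends only on $g,K$.*

*(b) There are $c,n_0>0$, depending only on $g,K,q,\varepsilon$, such that every such rule satisfies $\mathbb E_PM_t/t\le e^{-cn}$ whenever $n\ge n_0$ and $\log t\ge(1+\varepsilon)\kappa q^2n^2$.*

*(c) Fix a base rule and $\lambda\in(0,1/2)$. For all large $n$ and every $T\ge2$, there are a gate and ladder, not depending on $P$, that make Algorithm 1 distribution-free valid. If $\gamma>0$ and $\log T\le(1-\varepsilon)\kappa q^2n^2$, it runs the base rule until $T$ with probability $1-2\lambda-o(1)$ as $n\to\infty$.*

The oracle procedure of [9] is valid at arbitrary stopping times. That property has only a trivial distribution-free counterpart.

**Proposition 3.7** (Stopping times). *Suppose Assumption 3.1 holds, and allow stopping times to depend on $D$. A rule is valid at every bounded stopping time under every $P$ if and only if, almost surely under every $P$, all selected pairs have $g\le K$.*

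## 4 Examples and Evaluation

**Smooth distributions and approximate control.** Let $X$ be uniform on $[0,1]$, let the predictor be the identity, and let $\eta(x)=|2x-1|$. Take the two halves of the interval as groups, with $g=1$ within groups and $g=1/2$ across. Selecting when $\eta\ge0.9$ gives selection rate $0.1$, FSR at most $0.05$, and expected similarity $3/4$.

Under every $P_r$, the proportion of positives lies in $[1/4,1/2]$ and the predictor has density $1$ on $[0,1]$. Both class-conditional densities are bounded by $4$ and are $8$-Lipschitz there. The density conditions of [9, Assumption 3.1] therefore hold on the support with common constants.

Theorem 3.6(a) applies at every level $K'\in(3/4,1)$. So any rule satisfying $C_2\le K'$ at all deterministic times on this family has $\mathbb E_PM_\infty<\infty$. In particular, a time-independent bound like [9, Theorem 3.4] cannot hold here at all deterministic times for a rule with a positive rate of correct selections.

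That theorem is stated for times beyond a random quota time. Its proof, in display (11), factors the estimation error out of an expectation that also contains the number of selected pairs. We do not dispute this step when that number is deterministic.

**Gaussian covariates.** Consider the RBF kernel with Gaussian mixture covariates, as in the simulations of [9]. A ball of radius $O(\sqrt{\log t})$ has probability at least $1-1/t$ and can be split into $O((\log t)^{d/2})$ cells of any fixed small diameter. By Theorem 3.3, a distribution-free valid rule with fixed $n$ has $\mathbb ER_t$ bounded by a power of $\log t$.

**Other criteria.** The FSR and the expected ratio $\tilde C_2=\mathbb E[\mathrm{PC}_t/\mathrm{PS}_t]$, with $0/0=0$, have no such horizon. Under a base rule, each is at most its population value at every $t$. Following [1], run the rule forever if a level-$\lambda$ test certifies that these values are at most $\alpha-\lambda$ and $K-\lambda$. A false certificate adds at most $\lambda$ to each criterion. Thus $C_2$ and $\tilde C_2$, which behave alike in the experiments of [9], have different distribution-free limits.

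Algorithm 1 raises the base rule's FSR by at most $2\lambda$. Suppose $a$ is replaced by zero unless a level-$\lambda$ test on separate labels certifies a population FSR of at most $\alpha-3\lambda$. Then $\mathrm{FSR}\le\alpha$ and $C_2\le K$ both hold exactly.

## 5 Concluding Remarks

**Broader Impacts.** The horizon $\exp(\Theta(n^2))$ is very long, so the practical message is favorable. For a fixed strictly feasible base rule, order $\sqrt{\log T}$ labels suffice for exact control through time $T$.

**Limitations.** The wrapper takes a memoryless rule, not II-COS itself, and needs the horizon in advance. Its guarantee concerns the ratio of expectations, so a particular run in ladder mode need not be diverse. We have not optimized the absolute constants, and the sharp exponent for three or more groups remains open.

## A Proofs

### A.1 Auxiliary Lemma

Both lower bounds average the validity inequality over a truncated log-normal prior. Multiplying a log-normal density by $r^j$ shifts the mean of $\log r$ but preserves its variance. Observing more positives therefore does not remove the uncertainty. Let $\Phi$ be the standard normal distribution function.

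**Lemma A.1.** *For $\sigma>0$, $J\ge0$ and $r_0\in(0,1]$, there is a finite measure $\nu$ on $(0,r_0]$ with moments*

$$\mu_j=\int r^j\,d\nu=r_0^{\,j}e^{\sigma^2(J-j)^2/2}\,\Phi(\sigma(J-j)).$$

*They are nonincreasing in $j$. If $\Phi(\sigma(J-j-2))\ge\vartheta>0$, then*

$$\mu_{j+1}\le\vartheta^{-1}e^{-\sigma^2/2}\sqrt{\mu_j\mu_{j+2}}. \tag{4}$$

*Proof.* Take the image under $u\mapsto r_0e^u$ of the measure $(2\pi\sigma^2)^{-1/2}e^{-u^2/(2\sigma^2)-Ju}\,du$ on $(-\infty,0]$. Completing the square gives the moments, which are nonincreasing because $r\le1$. The second difference of $\sigma^2(J-j)^2/2$ is $\sigma^2$, and the three normal probabilities involved in (4) lie in $[\vartheta,1]$. ∎

### A.2 Proof of Proposition 2.1

For $2\le t\le T$, the quantity $\mathbb E[K\,\mathrm{PS}_t-\mathrm{PC}_t]$ is the expectation of

$$\theta_1\theta_2\left[\binom t2(K-g_{12})\big\{(1-2\lambda)\chi(D)a(X_1)a(X_2)+\lambda\ell_D(X_1)\ell_D(X_2)\big\}+\lambda(K-g_{12})_+\right].$$

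The calibration points and the first two stream points are exchangeable. Averaging over which two of them belong to the stream gives

$$\binom{n+2}2^{-1}\mathbb E\left[\binom t2\{(1-2\lambda)\Gamma+\lambda\Lambda\}+\lambda\Pi\right].$$

This is nonnegative by (1), since $\Pi\ge0$ and $t\le T$. There are no pairs at $t=1$ and no selections after $T$. ∎

### A.3 Proof of Theorem 3.3

Apply Lemma A.1 with $J=n+2$, $r_0=1/(2n)$ and $e^{\sigma^2}=32m/A$. Then (4) holds with $\vartheta=1/2$ for $j\le n$. The moment formula also gives

$$\mu_{j+1}/\mu_j\ge\rho:=(4n)^{-1}(32m/A)^{-(n+2)}\qquad(j\le n+1).$$

Let $U=\bigcup_kU_k$. For $r\in(0,r_0]^m$, consider the distribution with covariate law $P_X$, with $\eta=r_k$ on $U_k$ and $\eta=0$ off $U$.

Let $H$ be the $n$-fold product of the measure equal to $P_X$ on label $0$ and to $P_X|_U$ on label $1$. Its mass is at most $2^n$. Let $s_k$ count the positive calibration points in $U_k$. Since $(1-r_0)^n\ge1/2$, the density of $D$ with respect to $H$ lies between $\frac12\prod_kr_k^{s_k}$ and $\prod_kr_k^{s_k}$.

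Let $\bar{\mathbb E}$ denote integration over $D$ with respect to $H$, and over the stream covariates and the rule's randomness. It does not depend on $r$. Let $N_k$ count the selections in $U_k$ by time $t$. Averaging over the hidden labels and using $g-K\ge-1$, validity implies

$$\bar{\mathbb E}\left[\prod_kr_k^{s_k}\Big\{\frac A2\sum_kr_k^2N_k(N_k-1)-\sum_{k\ne l}r_kr_lN_kN_l\Big\}\right]\le0 .$$

Integrate this against $(\nu/\mu_0)^{\otimes m}$. Define

$$w=\prod_k\frac{\mu_{s_k}}{\mu_0}\in[\rho^n,1],\qquad y_k=N_k\sqrt{\frac{\mu_{s_k+2}}{\mu_{s_k}}}\ge\rho N_k .$$

Because $N(N-1)\ge(N^2-1)/2$, the first sum contributes at least $w\frac A4\sum_k(y_k^2-1)$. By (4), the subtracted sum contributes at most

$$4e^{-\sigma^2}w\sum_{k\ne l}y_ky_l\le\frac A8\,w\sum_ky_k^2 .$$

Hence $\bar{\mathbb E}[w\sum_ky_k^2]\le2m\,2^n$, and

$$\bar{\mathbb E}\Big(\sum_kN_k\Big)^2\le2m^2\,2^n\rho^{-n-2}\le(32m/A)^{2(n+2)^2}.$$

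Now take any $P$ with covariate law $P_X$. On the event that all calibration covariates lie in $U$, the law of $D$ is at most $H$. By Cauchy–Schwarz, selections in $U$ on this event contribute at most $(32m/A)^{(n+2)^2}$ to $\mathbb ER_t$. The complementary event contributes at most $npt$, and selections outside $U$ contribute at most $pt$. ∎

### A.4 Proof of Theorem 3.4

We verify (1). Constants in $O(\cdot)$, and $C_0$ below, are absolute and independent of $b$. Fix a list $E$ and put

$$S=S(E),\qquad d_i=\frac1n\sum_{j\ne i}h_{ij},\qquad V=\sum_id_i^2 .$$

Then

$$\sum_{i<j}h_{ij}=nS,\qquad\sum_{i<j}h_{ij}(d_i+d_j)=nV,\qquad\binom{n+2}2\le\frac32n^2. \tag{5}$$

Only pairs with $h_{ij}\neq0$ contribute to $\Gamma$ or $\Lambda$. For such a pair, write

$$s=S(D_{ij}),\quad w=h_{ij}/n,\quad x=d_{D_{ij}}(x_i)=d_i-w,\quad y=d_{D_{ij}}(x_j)=d_j-w .$$

We have $s+x+y=S-w$, so $|S-s|\le3$. The pair's contribution to $\Lambda$ is

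$$h_{ij}\,\mathbb I\{s\ge1\}\exp\{-\psi(S-w)+\Delta+b(x+y)-2\}, \tag{6}$$

where $\Delta=\psi(s+x+y)-\psi(s+x)-\psi(s+y)+\psi(s)$. Since $\psi'$ is $b^2$-Lipschitz, $|\Delta|\le b^2|xy|$.

**Case 1: $S<\tau/2$.** All gates vanish, so $\Gamma=0$. Since $\tau\ge32$, the exponential in (6) is at most $e^{-\psi(3\tau/4)}=(nT)^{-2}$. Thus $\binom T2|\Lambda|\le1$. If $\Lambda\ne0$, some $S(D_{ij})$ is at least $1$, and then $\Pi\ge nS(D_{ij})\ge1$. This proves (1).

**Case 2: $S\ge\tau/2$.** Every indicator in (6) equals one, and (5) gives $\tau\le3n$. Write the exponent as $-\psi(S)-2+v_{ij}$. Since $|\psi(S)-\psi(S-w)|\le b^2\tau/n$,

$$|v_{ij}-b(x+y)|\le b^2(|xy|+\tau/n),\qquad |v_{ij}|\le1 .$$

Using $e^v=1+v+O(v^2)$, $|w|\le1/n$ and $b\tau\ge1$, we obtain

$$e^{v_{ij}}=1+b(d_i+d_j)+O\big(b^2(d_i^2+d_j^2+\tau/n)\big).$$

By (5) and $\tau\le2S$, a sufficiently small $b$ gives

$$\Lambda\ge e^{-\psi(S)-2}\,n\{S+bV-C_0b^2(V+\tau)\}\ge\tfrac12e^{-\psi(S)-2}\,n(S+bV). \tag{7}$$

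If $S<\tau$, then $\Gamma=0$ and (1) follows.

If $S\ge\tau$, then $\psi(S)=0$. Put $f(u)=\omega(\lambda b^2(u-\tau-3))$. Both $|f'|$ and the Lipschitz constant of $f'$ are $O(\lambda b^2)$, so

$$\chi(D_{ij})=f(S)-f'(S)(d_i+d_j)+O\big(\lambda b^2(d_i^2+d_j^2+1/n)\big).$$

By (5) and $Sf(S)\ge0$, we get $\Gamma\ge-C_0\lambda b^2n(V+1)$. For sufficiently small $b$, (7) yields $(1-2\lambda)\Gamma+\lambda\Lambda\ge0$. This completes the proof of validity.

The gate equals one when $S(D)\ge\tau+3+1/(\lambda b^2)$, which follows from (3) for a suitable $C$. Hoeffding's inequality for a U-statistic of order two with kernel in $[-1,1]$ states that $\Pr(\widehat\gamma\le\gamma-u)\le\exp(-\lfloor n/2\rfloor u^2/2)$ for $u>0$ [8]. Taking $u=\gamma/2$ proves the last claim. ∎

### A.5 Proof of Corollary 3.5

On a closed ball, $g$ is uniformly continuous and $g(x,x)-K$ has a positive minimum. The ball therefore has a finite partition satisfying the hypothesis of Theorem 3.3. This gives $\limsup_t\mathbb ER_t/t\le(n+1)p$. Enlarging the ball proves (a).

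For bounded covariates we may take $p=0$, which proves the upper bound in (b). For the lower bound, apply Theorem 3.4 with $\lambda=1/4$ and $T=\lfloor e^{cn^2}\rfloor$, where $c$ is a small multiple of $\gamma^2$. It gives $\mathbb ER_T\ge(1/2-o(1))\,T\,\mathbb Ea(X)$, and $\mathbb Ea(X)>0$ because $\gamma>0$. ∎

### A.6 Proof of Theorem 3.6

**A common estimate for (a) and (b).** Fix $\sigma^2>4\kappa$. Choose $\xi\in(0,1)$ and an integer $L\ge1$ such that

$$Be^{-\sigma^2/2}\le(1-\xi)^4\sqrt{A_1A_2},\qquad\Phi(\sigma L)\ge1-\xi .$$

Use Lemma A.1 with $r_0=\xi/n$ and an integer $J\ge L+2$.

Let $P_0$ be the member of the family with $r=0$, and put $H=(P_0+P|_{U_2\times\{1\}})^{\otimes n}$. Its mass is at most $2^n$, and $P^{\otimes n}\le H$. Let $s$ count the positive calibration points in $U_2$. For $r\le r_0$, the density of $P_r^{\otimes n}$ with respect to $H$ lies in $[(1-\xi)r^s,r^s]$.

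Generate the hidden stream labels under $P$. Let $N_k$ count the correct selections in $U_k$ by time $t$, and put $N=N_1+N_2$. Labels under $P_r$ are obtained by retaining each positive label in $U_2$ independently with probability $r$. The rule does not observe this thinning. Averaged over it, $2(\mathrm{PC}_t-K\,\mathrm{PS}_t)$ equals

$$A_1N_1(N_1-1)+A_2r^2N_2(N_2-1)-2BrN_1N_2 .$$

Let $\bar{\mathbb E}$ integrate over $D$ with respect to $H$, and over the stream under $P$ and the rule's randomness. Integrating the validity inequality against $\nu$ gives $\bar{\mathbb E}I\le0$, where

$$I=(1-\xi)\{A_1\mu_sN_1(N_1-1)+A_2\mu_{s+2}N_2(N_2-1)\}-2B\mu_{s+1}N_1N_2 .$$

Suppose $s\le J-L-2$. By (4) and the arithmetic–geometric mean inequality, the subtracted term is at most $(1-\xi)^3(A_1\mu_sN_1^2+A_2\mu_{s+2}N_2^2)$. Also $N_k(N_k-1)\ge(1-\xi)N_k^2-1/\xi$. Hence

$$I\ge c_1\mu_{s+2}N^2-2\mu_0/\xi,\qquad c_1=\tfrac12\xi(1-\xi)^2\min(A_1,A_2).$$

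If instead $s>J-L-2$, then $I\ge-t^2\mu_{J-L}\ge-t^2e^{\sigma^2L^2/2}$. Consequently, for every integer $0\le s_0\le J-L-2$,

$$\mathbb E_P\big[M_t^2\,\mathbb I\{s\le s_0\}\big]\le C_1\,2^n\,\frac{\mu_0+t^2\,\mathbb I\{J-L-2<n\}}{\mu_{s_0+2}}, \tag{8}$$

where $C_1$ depends only on $g,K,\sigma$.

**Part (a).** Take $\sigma^2=4\kappa+1$, $J=n+L+2$ and $s_0=n$. The term containing $t$ vanishes. We have $\mu_0\le e^{\sigma^2J^2/2}$ and $\mu_{n+2}\ge(1-\xi)(\xi/n)^{n+2}$. Thus (8) gives $\mathbb E_PM_t^2\le e^{O(n^2)}$.

**Part (b).** Choose $\sigma^2>4\kappa$ and $\zeta>0$ with $\sigma^2(1+2\zeta)^2\le4\kappa(1+\varepsilon)$. Take

$$J=\lfloor(1+2\zeta)qn\rfloor,\qquad s_0=\lfloor(1+\zeta)qn\rfloor .$$

For large $n$ we have $s_0\le J-L-2$, and

$$\mu_0\le e^{\sigma^2J^2/2}\le t^2,\qquad\mu_{s_0+2}\ge\exp\{\sigma^2\zeta^2q^2n^2/2-O(n\log n)\}.$$

The right side of (8) is therefore $t^2e^{-\Omega(n^2)}$. Under $P$, the count $s$ is binomial with mean $qn$, so $\Pr(s>s_0)\le e^{-2\zeta^2q^2n}$. Cauchy–Schwarz and $M_t\le t$ finish the proof.

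**Part (c).** Now fix $\sigma^2\in(4\kappa(1-\varepsilon),4\kappa)$. Choose $\xi>0$ and an integer $L\ge2$ so that

$$\frac{Be^{-\sigma^2/2}}{\sqrt{A_1A_2}}\,(1-L^{-2})^2\,\frac L{L+1}\ge1+\xi. \tag{9}$$

Put $A=\min(A_1,A_2)$ and

$$\tau=n^{7/8}+L+\frac2\sigma\sqrt{\log(TL/B)}.$$

For a pair $s=(s_1,s_2)$ of nonnegative integers, let $Q(s)=0$ if $s_1+s_2<2\tau$. Otherwise let

$$Q(s)=\frac A2\Big(\frac{s_1s_2}{s_1+s_2}\Big)^2\exp\Big[-\frac{\sigma^2}2\big\{(\tau-s_1)_+^2+(\tau-s_2)_+^2\big\}\Big].$$

Write $e_1,e_2$ for the coordinate vectors. If $D$ has $s_k$ positive points in $U_k$, define

$$\ell_D(x)=\sqrt{\frac{Q(s+2e_k)}{A_k(s_k+1)(s_k+2)}}\quad(x\in U_k),$$

$$\chi(D)=1\wedge\frac{\big(\min\{S(D),\,s_1-\tau,\,s_2-\tau\}\big)_+}{\sqrt n}.$$

We have $\ell_D\le1$ because $Q(s+2e_k)\le A(s_k+2)^2/2$.

To verify (1), let $s$ now denote the positive counts in the full list $E$. Pairs within $U_k$ contribute $-Q(s)/2$ to $\Lambda$ if $s_k\ge2$, and zero otherwise. If $s_1s_2>0$, pairs across groups contribute

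$$\frac B{\sqrt{A_1A_2}}\sqrt{\frac{s_1s_2}{(s_1+1)(s_2+1)}}\sqrt{Q(s+e_1-e_2)\,Q(s-e_1+e_2)}. \tag{10}$$

In particular, $\Lambda\ge-Q(s)$. Also $\Pi=Bs_1s_2$, and $\Gamma=0$ unless $\min(s_1,s_2)>\tau$. If $s_1+s_2<2\tau$ or $s_1s_2=0$, then $\Lambda=\Gamma=0$ and (1) holds. Two cases remain.

*Suppose $1\le\min(s_1,s_2)<L$.* Then $\Gamma=0$ and

$$\binom T2Q(s)\le T^2L^2e^{-\sigma^2(\tau-L)^2/2}\le B^2\le\Pi,$$

which proves (1).

*Suppose $\min(s_1,s_2)\ge L$ and $s_1+s_2\ge2\tau$.* Along the line of constant $s_1+s_2$, at most one coordinate is below $\tau$ at any point. The exponent in $Q$ therefore has second difference at least $-\sigma^2$ along this line. It follows that

$$\sqrt{Q(s+e_1-e_2)\,Q(s-e_1+e_2)}\ge Q(s)\,e^{-\sigma^2/2}(1-s_1^{-2})(1-s_2^{-2}).$$

By (9) and (10), $\Lambda\ge\xi Q(s)$. This proves (1) when $\Gamma=0$.

Otherwise both counts exceed $\tau$, so $\Lambda\ge\xi An^{7/4}/8$. Define $\chi(E)$ by the same formula as $\chi(D)$. Deleting two points changes $S$ by at most $3$ and each count by at most $2$. Hence $|\chi(D_{ij})-\chi(E)|\le3/\sqrt n$, and

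$$\Gamma\ge nS(E)\chi(E)-5n^{3/2}\ge-5n^{3/2}.$$

Thus (1) holds once $\lambda\xi An^{1/4}\ge40$, a condition that involves neither $P$ nor $T$.

Finally, if $\log T\le(1-\varepsilon)\kappa q^2n^2$, our choice of $\sigma$ gives $\limsup_n\tau/n<q$. The calibration counts satisfy $s_k/n\to q_k\ge q$ in probability, and $S(D)/n\to\gamma/2>0$ in probability. Therefore $\Pr\{\chi(D)=1\}\to1$. ∎

### A.7 Proof of Proposition 3.7

If all selected pairs have $g\le K$, then $\mathrm{PC}_t\le K\,\mathrm{PS}_t$ for all $t$ almost surely. This proves one direction.

For the other, fix $P_X$ and $t$. For any event determined by $D$, we may stop at $t$ on that event and at time $1$ otherwise. Validity at all these times implies

$$\mathbb E\Big[\sum_{i<j\le t}\delta_i\delta_j\,\eta(X_i)\eta(X_j)\{g(X_i,X_j)-K\}\,\Big|\,D\Big]\le0\quad\text{almost surely}.$$

Let $U$ be a measurable set with $g>K$ on $U\times U$, and take $\eta=(\mathbb I_U+1/k)/3$ for $k=1,2,\dots$. Each resulting law of $D$ is equivalent to $H_0=(P_X\otimes\text{counting measure})^{\otimes n}$. Let $k\to\infty$. For $H_0$-almost every $D$, the rule almost surely selects at most one point of $U$ by time $t$. Every calibration law with covariate law $P_X$ is absolutely continuous with respect to $H_0$, so the same holds under all of them.

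If $g(x,x')>K$, Assumption 3.1 provides such a set $U$ containing both points, formed from two balls with rational centers and radii. There are countably many of these sets and countably many times $t$. Hence, almost surely, no selected pair has $g>K$. ∎
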